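# Irreducible Error and Near-Optimal Body Frames in Geometric Gait Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric gait analysis estimates displacement by a surface integral, the corrected body velocity integral, whose accuracy depends on the body frame. We determine, up to constant factors, the least worst-case error that any frame can achieve over gaits of length at most $L$ in a convex region of shapes, when $L$ is at least six times the radius of the region. For planar systems, at every amplitude, this error is comparable to $\min(\Theta,1)S$, where $\Theta$ and $S$ are frame-independent measures of net rotation and translation. When $\Theta$ is bounded, minimum perturbation coordinates come within a constant factor of it for up to four shape variables. With five or more they can lose an arbitrarily large factor, and raising an exponent in their objective removes the loss. For an arbitrary matrix group and small net displacements, the least error is comparable to the largest Lie bracket of two gait displacements. With more than two shape variables, the surface integral is averaged over cones spanning the gait.

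## I. Introduction

Swimmers, crawlers and wheeled vehicles travel by repeating cycles of shape change. For a kinematic system, the resulting motion is determined by the motility map $\mathbf A$, a connection over the shape space [1], [2]. Geometric gait design [3], [4] replaces the ordered integral of $\mathbf A$ along a gait $\phi$ by the *corrected body velocity integral* (cBVI),

$$
g_\phi\approx\exp\iint_\phi F,\qquad F=d\mathbf A+\sum_{i<j}[\mathbf A_i,\mathbf A_j]\,dr^i\wedge dr^j, \tag{1}
$$

in which $F$ is the total Lie bracket.

The quality of (1) depends on the body frame. Hatton and Choset [5] introduced *minimum perturbation coordinates*, which minimize the mean square of $\mathbf A$, and found that they greatly improve the estimate. The method has been extended to $SO(3)$ [6] and to systems with many joints [7]. Koens and Lauga [8] observed that no rigorous bound on the remaining error was known, so the limits of the improvement were unknown. Bass, Ramasamy and Hatton [9] then estimated the third order term of the error and traced it to gait size, starting phase and coordinate choice. They asserted that minimum perturbation coordinates allow the largest gaits for a given tolerance.

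Two questions remain. How small can the full error be made by choosing a frame, and do minimum perturbation coordinates make it that small? We answer both up to constant factors. Error here means the worst case over all gaits of length at most $L$ in a convex region, including self-crossing gaits and all starting phases. We require $L$ to be at least six times the radius of the region, which allows $L$ to be the circumference of a disc. With more than two shape variables, we average (1) over cones spanning the gait.

For planar systems, Theorem 1 shows that the least error $E_*$ over all frames satisfies

$$
\tfrac13\min(\Theta,1)\,S\;\le\;E_*\;\le\;56\min(\Theta,1)\,S. \tag{2}
$$

Here $\Theta$ is the largest net rotation of a gait of length at most $L/2$ from a reference shape. The quantity $S$ is the largest distance that such gaits move a marked point, chosen to be moved least. There is no small-amplitude assumption. The lower bound comes entirely from starting phase, so the phase effect identified in [9] accounts, up to a constant, for all error that a change of frame cannot remove.

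Theorem 2 shows that, for bounded $\Theta$, minimum perturbation coordinates have error at most $CE_*$ when there are at most **four** shape variables. The constant depends only on the bound for $\Theta$ and the shape of the region. With five or more shape variables, no such constant exists even on a ball. Replacing the square in the translational objective by a power greater than the number of shape variables restores the bound.

Theorem 3 treats any matrix group, including $SO(3)$ and $SE(3)$. If the net displacements of the gaits above are below a threshold independent of the system, then

$$
E_*\asymp\sup_{\phi,\psi}\big|[\log g_\phi,\log g_\psi]\big|. \tag{3}
$$

For a fixed smooth system with two shape variables, it follows that a frame adapted to a disc of small diameter $\ell$ has error $O(\ell^5)$ on gaits of length at most $\pi\ell$. Generically, no frame improves this order.

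The closest mathematical work appears to be that of Grong and Pansu [10], who expand the holonomy of short loops in a radial gauge, and of Chanillo and Van Schaftingen [11], who bound holonomy by curvature. Our concern is instead the optimum over all gauges for loops of finite size. The proofs borrow McShane's extension formula [12], Steiner point selection [13], Lipschitz truncation [14], and centers of mass in groups [15]. Small Coulomb gauges go back to Uhlenbeck [16], and Tao and Tian [17] construct gauges by averaging parallel transports.

Section II sets out the model. Section III proves (2), §IV treats minimum perturbation coordinates, and §V proves (3). Section VI applies the bounds, and §VII concludes.

## II. Model Background

### A. Model

The shape region $R\subset\mathbb R^n$, $n\ge2$, is compact and convex with nonempty interior. Fix $r_0\in R$ and define the radius $D=\max_R|r-r_0|$. The position space is a matrix Lie group $G$ with Lie algebra $\mathfrak g$. The motility map $\mathbf A$ is a $\mathfrak g$-valued one-form, smooth near $R$.

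A piecewise $C^1$ path $\alpha$ in $R$, of length $|\alpha|$, produces a displacement $g_\alpha$ by solving $\dot g=g\,\mathbf A(\dot\alpha)$ from the identity. Following $\alpha$ by $\alpha'$ produces $g_\alpha g_{\alpha'}$.

A *frame* is a continuous map $h:R\to G$, which moves the body frame from $g$ to $gh(r)$. For a path from $r$ to $r'$,

$$
g_\alpha^h=h(r)^{-1}g_\alpha h(r'),\qquad F^h=\operatorname{Ad}_h^{-1}F.
$$

When $h$ is weakly differentiable, $\mathbf A^h=\operatorname{Ad}_h^{-1}\mathbf A+h^{-1}dh$.

### B. Gaits

A gait is a closed path with a chosen starting point. Throughout, $L\ge6D$, and $\Gamma$ denotes the gaits of length at most $L/2$ that start at $r_0$. We rescale the shape variables so that $D=1$. Dependence of a constant on $R$ then means dependence on its shape only.

For a two-form $U$, we define $\iint_\phi U$ by integrating over the cone spanning $\phi$ with apex $y$, and averaging over $y\in R$:

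$$
\iint_\phi U=\oint_\phi TU,\qquad
(TU)_x(v)=\frac1{|R|}\int_R\int_0^1 s\,U_{y+s(x-y)}(x-y,v)\,ds\,dy. \tag{4}
$$

For $n=2$ this is the usual integral over the enclosed region, weighted by winding number. In every dimension it is independent of starting phase. Stokes' theorem and the area of a cone give

$$
\iint_\phi du=\oint_\phi u,\qquad \Big|\iint_\phi U\Big|\le|\phi|\sup|U|. \tag{5}
$$

Pointwise bounds on forms refer to their values on orthonormal vectors. The $L^s(R)$ norms $\|\cdot\|_s$ use the equivalent Euclidean norm of the coefficients.

### C. Analytic Tools

Define the potential

$$
I(U)=\sup_{x\in R}\int_R|U(y)|\,|x-y|^{1-n}dy.
$$

In (4), substitute $y'=y+s(x-y)$ and note that $1-s\ge|x-y'|/2$. Integrating in $s$ gives $|TU|\le CI(U)$, as in [18]. We also have $\operatorname{osc}B\le CI(dB)$ by [19, Lemma 7.16], and $I(U)\le C_s\|U\|_s$ for $s>n$ by Hölder's inequality.

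Let $u$ be a smooth one-form, and let $B\in W^{1,s}$, $s>n$, be scalar or operator valued. Apply $B\,du=d(Bu)-dB\wedge u$ with $B-B(r)$ in place of $B$, approximating by smooth functions. For every $r\in R$, this gives

$$
\Big|\iint_\phi\big(B-B(r)\big)\,du\Big|\le C|\phi|\,I(dB)\sup|u|. \tag{6}
$$

Call a one-form $\mu$ *solenoidal* if $\int_R\mu\cdot d\psi=0$ for every smooth $\psi$. Geng and Shen [20, Theorem 1.3] prove the following for bounded convex domains and $1<s<\infty$: every $L^s$ one-form is uniquely the sum of a gradient and a solenoidal form, and both projections are bounded in $L^s$. This is the Helmholtz decomposition.

Consequently, if $u\in W^{1,2}$ satisfies $\int du\cdot d\psi=\int X\cdot d\psi+\int Y\psi$ for every smooth $\psi$, then

$$
\|du\|_s\le C\big(\|X\|_s+\|Y\|_t\big)\quad\text{for }2\le s<\infty,\ t>1,\ \tfrac1t\le\tfrac1s+\tfrac1n. \tag{7}
$$

Indeed, $Y$ has mean zero, so the Sobolev and Hahn–Banach theorems give $\int Y\psi=\int X'\cdot d\psi$ with $\|X'\|_s\le C\|Y\|_t$.

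## III. Irreducible Error for Planar Gaits

Let $G=SE(2)$ act on $\mathbb C$. Write $\mathbf A=(a,\omega)$, where $a$ is the complex translational row and $\omega$ the real rotational row. A path has displacement $g_\alpha c=z_\alpha+e^{i\theta_\alpha}c$, where

$$
\theta_\alpha=\int_\alpha\omega,\qquad z_\alpha=\int_\alpha e^{i\theta(t)}a
$$

and $\theta(t)$ is the rotation accumulated along the path. The total Lie bracket is $F=(f,d\omega)$, with $f=da+i\omega\wedge a$.

A frame $h=(p,\beta)$ shifts the origin by $p$ and turns the axes by $\beta$:

$$
\mathbf A^h=\big(e^{-i\beta}(a+dp+i\omega p),\ \omega+d\beta\big),\qquad f^h=e^{-i\beta}(f+ip\,d\omega).
$$

The cBVI predicts rotation exactly. Its worst translational error is

$$
E(h)=\sup_{|\phi|\le L}\Big|z^h_\phi-J(\theta_\phi)\iint_\phi f^h\Big|,\qquad J(\theta)=\int_0^1e^{i\theta t}dt,
$$

where the factor $J$ comes from the exponential map. Put $E_*=\inf_hE(h)$, and define the frame-independent quantities

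$$
\Theta=\sup_{\phi\in\Gamma}|\theta_\phi|,\qquad S=\min_{c\in\mathbb C}\ \sup_{\phi\in\Gamma}|g_\phi c-c|.
$$

The minimum exists because the function of $c$ is constant if $\Theta=0$, and continuous and coercive otherwise.

**Theorem 1.** *For every planar system on a convex region, and every $L\ge6D$,*

$$
\tfrac13\min(\Theta,1)\,S\le E_*\le56\min(\Theta,1)\,S.
$$

*The lower bound holds for every displacement estimate that is independent of starting phase.*

### A. Lower Bound from Starting Phase

We may assume $\Theta>0$. Let $0<\tau<\min(\Theta,1)$. Shrinking a gait toward $r_0$ gives $\phi\in\Gamma$ with $|\theta_\phi|=\tau$. Let $c$ be the fixed point of $g_\phi$. For $\psi\in\Gamma$,

$$
z_{\phi\psi}-z_{\psi\phi}=(e^{i\theta_\phi}-1)z_\psi-(e^{i\theta_\psi}-1)z_\phi=(e^{i\theta_\phi}-1)(g_\psi c-c).
$$

A change of frame preserves the modulus of this difference. The gaits $\phi\psi$ and $\psi\phi$ differ only in starting phase, so they receive the same estimate. Hence $2E(h)\ge2\sin(\tau/2)S\ge\frac23\tau S$, which proves the lower bound.

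### B. A Slowly Moving Frame

The next lemma converts bounds on net motion into bounds on instantaneous motion.

**Lemma 1.** *If $\rho>6\Theta/L$ and $\sigma>8S/L$, there is a smooth frame in which $|\omega|\le\rho$ and $|a|\le\sigma$ on $R$.*

*Proof.* Let $\alpha$ run from $r$ to $r_0$. Cut it into $j\le1+6|\alpha|/L$ pieces of length at most $L/6$. Joining the ends of each piece to $r_0$ by segments gives gaits $\phi_1,\dots,\phi_j\in\Gamma$ with

$$
g_\alpha=g_{[r,r_0]}\,g_{\phi_1}\cdots g_{\phi_j}.
$$

Let $c$ attain $S$. Then $|\theta_\alpha-\theta_{[r,r_0]}|\le j\Theta$ and $|g_\alpha c-g_{[r,r_0]}c|\le jS$. Thus the following suprema over all such paths are bounded, for $r\in R$ and $|u|=1$:

$$
\beta(r)=\sup_\alpha\Big(\theta_\alpha-\frac{6\Theta|\alpha|}L\Big),\qquad
H(r,u)=\sup_\alpha\Big(\operatorname{Re}(\bar u\,g_\alpha c)-\frac{6S|\alpha|}L\Big).
$$

Let $\delta$ run from $r$ to $r'$. Prefixing competing paths by $\delta$ or its reverse gives

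$$
|\theta_\delta+\beta(r')-\beta(r)|\le6\Theta|\delta|/L,
$$

$$
\big|\operatorname{Re}(\bar uz_\delta)+H(r',e^{-i\theta_\delta}u)-H(r,u)\big|\le6S|\delta|/L. \tag{8}
$$

Define $p$ by the Steiner point formula $p(r)=\pi^{-1}\int_0^{2\pi}H(r,e^{it})e^{it}dt$. Multiply the expression inside (8) by $u/\pi$ and integrate over the circle. Since $\int_0^{2\pi}|\cos t|\,dt=4$, we obtain

$$
|z_\delta+e^{i\theta_\delta}p(r')-p(r)|\le\frac{24}\pi\,\frac{S|\delta|}L.
$$

Thus $(p,\beta)$ is Lipschitz, with $|\omega+d\beta|\le6\Theta/L$ and $|a+dp+i\omega p|\le8S/L$ almost everywhere. Dilate slightly about an interior point and mollify. As $\mathbf A$ is continuous, the bounds increase by arbitrarily little. ∎

### C. Upper Bound

Work in the frame of Lemma 1, and let $|\phi|\le L$. Then

$$
\Big|z_\phi-\oint_\phi a\Big|\le\tfrac12\rho\sigma L^2,\qquad
|1-J(\theta_\phi)|\,\Big|\oint_\phi a\Big|\le\tfrac12\rho\sigma L^2.
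$$

By (5), $|\iint_\phi f-\oint_\phi a|\le\rho\sigma L\le\frac16\rho\sigma L^2$. Since $|J|\le1$,

$$
\Big|z_\phi-J(\theta_\phi)\iint_\phi f\Big|\le\tfrac76\rho\sigma L^2. \tag{9}
$$

Letting $\rho$ and $\sigma$ decrease to their limits gives $E_*\le56\,\Theta S$.

Next, turn the axes of this frame by $jr^1$ and let $j\to\infty$. For each $s<1$, the $y$-integral in (4) for $U=e^{-ijr^1}f$ tends to zero uniformly in $x$, by the Riemann–Lebesgue lemma. By dominated convergence, the predicted translation tends to zero uniformly over $|\phi|\le L$. The true translation has modulus at most $\sigma L$, so $E_*\le8S$. The two upper bounds complete the proof of Theorem 1. ∎

## IV. Minimum Perturbation Bound

A *minimum perturbation frame of exponent $k$* consists of minimizers $\beta\in W^{1,2}$ and $p\in W^{1,k}$ of

$$
\|\omega+d\beta\|_2\qquad\text{and}\qquad\|a+dp+i\omega p\|_k.
$$

For $k=2$ these are the coordinates of [5]. Minimizers exist because $d+i\omega$ is a compact perturbation of $d$, and so has closed range. The definition does not depend on the smooth frame from which one starts.

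**Theorem 2.** *Let $G=SE(2)$, let $R$ be convex, and let $L\ge6D$.*

*(a) Suppose $\Theta\le M$, and either $k=2$ and $n\le4$, or $n<k<\infty$. Every minimum perturbation frame $h$ of exponent $k$ is continuous and satisfies*

$$
E(h)\le C\,\Theta S\le C'E_*,
$$

*with constants depending only on $M$, $k$ and the shape of $R$.*

*(b) Let $k=2$ and $n\ge5$. On the unit ball, with $r_0=0$ and $L=6$, there are smooth systems with $\Theta\le1$ and $S\le1$ for which $E(h)$ is arbitrarily large.*

### A. Reduction to the Motion of the Origin

Start in the frame of Lemma 1, with $\rho\le M+1$. Write

$$
\mu=\omega+d\beta,\qquad q=e^{-i\beta}p,\qquad b=e^{-i\beta}a.
$$

The form $\mu$ is the solenoidal part of $\omega$, so $\|\mu\|_s+\|d\beta\|_s\le C_s\rho$ for every finite $s$. The function $q$ minimizes $\|b+dq+i\mu q\|_k$. Comparison with $q=0$, together with the pointwise inequality $|d|q||\le|dq+i\mu q|$, gives

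$$
\|d|q|\|_k\le\|dq+i\mu q\|_k\le C\sigma. \tag{10}
$$

We will prove that

$$
q\in W^{1,s}\ \text{for some }s>n,\qquad I(dq)\le C\sigma. \tag{11}
$$

To see that this suffices, take a gait starting at $r$ and abbreviate $J=J(\theta_\phi)$. The identity $i\theta J(\theta)=e^{i\theta}-1$ gives

$$
z^h_\phi-J\iint_\phi f^h
=e^{-i\beta(r)}\Big(z_\phi-J\iint_\phi f\Big)
-J\iint_\phi\big(e^{-i\beta}-e^{-i\beta(r)}\big)f
-iJ\iint_\phi\big(q-q(r)\big)d\omega.
$$

The first term is bounded by (9). The other two are at most $C\rho\sigma L$, by (5), (6), (11) and $I(d\beta)\le C\rho$. Therefore $E(h)\le C\rho\sigma L^2$. Part (a) follows on decreasing $\rho,\sigma$ and applying Theorem 1.

The difficulty in (11) is that $q$ itself may be very large, because the origin may move to a distant center of rotation. Suppose that $q$ is continuous and $N/C_1\le|q|\le C_1N$ for some $N>0$. Writing $q=|q|e^{i\chi}$, we have

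$$
|dq+i\mu q|^2=|d|q||^2+|q|^2|d\chi+\mu|^2.
$$

By (10) and the Helmholtz decomposition, $\|d\chi\|_k+\|\mu\|_k\le C\sigma/N$. Hence

$$
\|dq\|_k+N\|\mu\|_k\le C\sigma. \tag{12}
$$

This settles the case $k>n$. There, (10) gives $\operatorname{osc}|q|\le C_2\sigma$. Put $N=\max|q|$. If $N\le2C_2\sigma$, then (10) gives $\|dq\|_k\le C\sigma$. Otherwise $N/2\le|q|\le N$, and (12) gives the same bound. Either way, (11) holds.

### B. At Most Four Shape Variables

Now let $k=2$ and $n\le4$. We first show that

$$
\|\mu\|_s^s\le C_s\,\rho^{s-2}\|\mu\|_2^2\qquad(2\le s<\infty). \tag{13}
$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, with functions extended by zero. The standard pointwise inequality

$$
|\beta(x)-\beta(y)|\le C|x-y|\big(\mathcal M|d\beta|(x)+\mathcal M|d\beta|(y)\big)
$$

and the bound $|d\beta|\le\rho+|\mu|$ show that $\beta$ is $C\rho$-Lipschitz on $\{\mathcal M|\mu|\le\rho\}$. Extend it from this set to a $C\rho$-Lipschitz function $\beta'$.

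The form $\mu'=\omega+d\beta'$ is bounded by $C\rho$. By the maximal theorem, it agrees with $\mu$ outside a set of measure at most $C\|\mu\|_2^2/\rho^2$. Thus $\|\mu'\|_2\le C\|\mu\|_2$, and $\|\mu'\|_s^s\le C_s\rho^{s-2}\|\mu\|_2^2$. Since $\mu$ is the solenoidal part of $\mu'$, (13) follows.

For any constant $q_0$, put $u=q-q_0$. Because $\mu$ is solenoidal, the Euler–Lagrange equation of $q$ reads

$$
\int du\cdot d\psi=\int X(u)\cdot d\psi+\int\big(Y(u)-q_0|\mu|^2\big)\psi, \tag{14}
$$

where $X(u)=-b-i\mu u$ and $Y(u)=i\mu\cdot(b+du+i\mu u)$.

Set $t_s=4s/(4+s)$, so that $t_3=12/7$, $t_4=2$ and $t_5=20/9$. Each pair $(s,t_s)$ is admissible in (7). For $s=2,3,4$ we have $W^{1,s}\subset L^{s+2}$ and $t_{s+1}<s$. Hölder's inequality therefore gives

$$
\|X(u)\|_{s+1}+\|Y(u)\|_{t_{s+1}}\le C\big(\sigma+\|u\|_{W^{1,s}}\big). \tag{15}
$$

Put $N=\|q\|_2$. By (10), $\|dq\|_2\le C\sigma+C\|q\|_3$. The embedding $W^{1,2}\subset L^3$ is compact, so interpolation and absorption give $\|q\|_{W^{1,2}}\le C(\sigma+N)$. Three applications of (7) and (15), with $q_0=0$, then give

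$$
\|q\|_{W^{1,5}}\le C(\sigma+N).
$$

Fix a large constant $C_3$. If $N\le C_3\sigma$, this proves (11). Otherwise $|q|/N$ has bounded Hölder norm and unit $L^2$ norm, and its differential has $L^2$ norm at most $C/C_3$. For large $C_3$, the Poincaré inequality and the Hölder bound force it to be uniformly close to $|R|^{-1/2}$. Thus (12) applies. Taking $q_0$ to be the mean of $q$, we get

$$
\|u\|_{W^{1,2}}+|q_0|\,\|\mu\|_2\le C\sigma.
$$

If $\mu=0$, the same three applications of (7) prove (11). Otherwise define $\tau>0$ by $\|\mu\|_2=\rho\tau^2$. By (13),

$$
\big\|q_0|\mu|^2\big\|_{t_s}\le C|q_0|\rho^2\tau^{1+4/s}\le C\sigma\tau^{4/s-1}\qquad(s=3,4,5). \tag{16}
$$

In particular, $\|q_0|\mu|^2\|_2\le C\sigma$. Two applications of (7) and (15) to (14) give $\|u\|_{W^{1,4}}\le C\sigma$. This proves (11) for $n\le3$.

For $n=4$, write $u=v+w$, where $w$ solves the Neumann problem whose source is $-q_0|\mu|^2$ minus its mean. By (7), (15) and (16),

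$$
\|dv\|_5\le C\sigma,\qquad\|dw\|_5\le C\sigma\tau^{-1/5},\qquad\|dw\|_3\le C\sigma\tau^{1/3}.
$$

Split the integral defining $I(dw)$ at $|x-y|=\tau$. Hölder's inequality gives

$$
I(dw)\le C\tau^{1/5}\|dw\|_5+C\tau^{-1/3}\|dw\|_3\le C\sigma.
$$

Since $I(dv)\le C\sigma$ as well, (11) holds, and part (a) is proved. ∎

### C. Five or More Shape Variables

Choose a nonzero smooth radial function $0\le\chi\le1/3$ supported in $1/2<|r|<1$. Put $\nu=\chi\,(r^1dr^2-r^2dr^1)$, and regard one-forms as vector fields. For small $\lambda<1/4$, define

$$
\omega_1(r)=\nu(r/\lambda),\qquad\omega_2=\lambda^{n/2}\nu,\qquad\omega=\omega_1+\omega_2,\qquad a=-i\nu.
$$

The forms $\omega_1$ and $\omega_2$ have disjoint supports and equal $L^2$ norms. Since $|\omega|,|a|\le1/3$, we have $\Theta,S\le1$. As $\omega$ is solenoidal, the optimal $\beta$ is constant, and we may take it to be zero.

The optimal $p$ is unique because $d\omega\not\equiv0$. It solves the Neumann problem

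$$
-\Delta p-2i\,\omega\cdot dp+|\omega|^2p=\lambda^{-n/2}|\omega_2|^2. \tag{17}
$$

Without the first order term, this problem has a unique solution, which is real and nonnegative. That solution is invariant under rotations of the $(r^1,r^2)$-plane, so it satisfies $\omega\cdot dp=0$. It is therefore the solution of (17).

Integrating (17) gives $\max p\ge\frac12\lambda^{-n/2}$. We claim that

$$
\operatorname{osc}p\ge c_0\lambda^{2-n/2}, \tag{18}
$$

with $c_0>0$ independent of $\lambda$. This is immediate if $\min p\le\frac14\lambda^{-n/2}$. Otherwise, test (17) against $\psi(r/\lambda)$, where $\psi$ is a cutoff equal to one on the unit ball and supported in the ball of radius two:

$$
\tfrac14\lambda^{n/2}\|\nu\|_2^2\le\int|\omega_1|^2p=\int(p-\min p)\,\Delta\big[\psi(r/\lambda)\big]\le C\lambda^{n-2}\operatorname{osc}p.
$$

This proves (18).

Choose a circle about $0$ in the $(r^1,r^2)$-plane, of radius a fixed multiple of $\lambda$, on which $\omega_1\ne0$. Form a gait that goes out to this circle, runs around it $\lfloor1/(2\pi\lambda)\rfloor$ times, and returns to $0$. Append out-and-back segments to a maximum point and a minimum point of $p$. The gait has length at most $6$, and its net rotation $\theta$ lies in $[c_1,1/3]$ for some fixed $c_1>0$.

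When this gait starts at $r$, its translation in the frame $h$ is $z+(e^{i\theta}-1)p(r)$, where $|z|\le2$. The two extremal starting points receive the same estimate, so

$$
2E(h)\ge|e^{i\theta}-1|\operatorname{osc}p-4.
$$

By (18), this tends to infinity as $\lambda\to0$ when $n\ge5$. Meanwhile $E_*\le56$. This proves part (b). ∎

## V. General Position Groups

Let $G$ have dimension $m$, and give $\mathfrak g$ a norm with $|[X,Y]|\le|X||Y|$. We use as reference the *radial frame*, in which every segment from $r_0$ has identity displacement. In this frame, a path has the same displacement as the gait obtained by joining its ends to $r_0$. Assume that

$$
g_\phi=\exp X_\phi\quad\text{with}\quad|X_\phi|\le\varepsilon\qquad\text{for all }\phi\in\Gamma. \tag{19}
$$

The displacement of a gait of length at most $L$ is then a product of six such elements, so it has a small logarithm when $\varepsilon$ is small. Define

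$$
K=\sup_{\phi,\psi\in\Gamma}|[X_\phi,X_\psi]|,\qquad
E(h)=\sup_{|\phi|\le L}\Big|\log g_\phi-\operatorname{Ad}_{h(r)}\iint_\phi F^h\Big|,
$$

where $r$ is the starting shape of $\phi$. The adjoint carries each estimate back to the reference frame, so that all frames are judged by the same norm. For $SE(2)$ under (19), this error is comparable to that of §III, since $|J|$ is close to one.

**Theorem 3.** *Let $R$ be convex and $L\ge6D$. There are $\varepsilon>0$ and $C$, depending only on $G$, its norm and the shape of $R$, such that (19) implies the following.*

*(a) Every frame has $E(h)\ge K/4$.*

*(b) There is a frame $h\in W^{1,2n}$ for which $\mathbf A^h$ is solenoidal and $E(h)\le CK$.*

*(c) If $G$ is a compact group of orthogonal matrices, normed by a multiple of the Frobenius norm, this frame minimizes $\|\mathbf A^h\|_2$, uniquely up to a constant change of frame.*

Thus, under (19), minimum perturbation coordinates on $SO(3)$ are within a constant factor of optimal for every number of shape variables.

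### A. Lower Bound

Every term of degree at least three in the Baker–Campbell–Hausdorff (BCH) series is an iterated bracket applied to $[X,Y]$. For $|X|,|Y|\le\varepsilon$, it follows that

$$
\big|\log(e^Xe^Y)-\log(e^Ye^X)-[X,Y]\big|\le C\varepsilon\,|[X,Y]|.
$$

The gaits $\phi\psi$ and $\psi\phi$ receive the same estimate, so $2E(h)\ge K/2$ for small $\varepsilon$. This proves (a).

### B. A Norm Adapted to the Gaits

A direct BCH estimate gives an error of order $\varepsilon^2$, which may be far larger than $K$. We retain the smallness of the brackets by changing the norm.

Let $\eta>0$ be small in terms of $m$ and $R$, and take $\varepsilon\le\eta$. Let $\|\cdot\|$ be the norm with unit ball

$$
W=\overline{\operatorname{conv}}\{\pm X_\phi:\phi\in\Gamma\}+\{X:|X|\le K/\eta\}.
$$

If $K=0$, this is a norm on the abelian subalgebra spanned by the $X_\phi$. The radial connection takes values there, because short paths close up to gaits in $\Gamma$. In that case we work in this subalgebra throughout.

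Since $K\le\varepsilon^2$, expanding the bracket of two elements of $W$ gives

$$
|X|\le2\varepsilon\|X\|,\qquad|[X,Y]|\le4K\|X\|\|Y\|,\qquad\|[X,Y]\|\le4\eta\|X\|\|Y\|. \tag{20}
$$

Also $\|X_\phi\|\le1$. The constants below are independent of $\eta$ once $\eta$ is small. We choose $\varepsilon$ last, so that all logarithms used are defined.

By (20), on $\|\cdot\|$-balls of fixed radius the BCH product differs from addition by $O(\eta)$ in $C^1$. On the same balls, left Haar measure has density $1+O(\eta)$ in exponential coordinates.

### C. A Slowly Moving Frame

**Lemma 2.** *There is a smooth frame $e^\xi$, with $\|\xi\|\le5$, in which $\|\mathbf A\|\le C_0/L$. The constant $C_0$ depends only on $m$.*

*Proof.* Taking the supremum over paths $\alpha$ from $r$ to $r_0$, define a weight on $G$ by

$$
w_r(g)=\sup_\alpha\Big(1-\frac{3|\alpha|}L-\|\log(g_\alpha^{-1}g)\|\Big)_+.
$$

A term is understood to vanish unless $g_\alpha^{-1}g\in\exp W$. Only paths shorter than $L/3$ contribute. These close up to gaits in $\Gamma$, so $w_r$ is supported in $\|\log g\|\le3$. The straight path gives $w_r(g)\ge\frac12-\|\log g\|$. For a path $\delta$ from $r$ to $r'$, prefixing gives

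$$
|w_r(g)-w_{r'}(g_\delta^{-1}g)|\le3|\delta|/L. \tag{21}
$$

Using left Haar measure, put

$$
\Phi_r(\xi)=\frac{\int\log(e^{-\xi}g)\,w_r(g)\,dg}{\int w_r(g)\,dg}.
$$

On $\|\xi\|\le10$, the map $\xi\mapsto\xi+\Phi_r(\xi)$ has Lipschitz constant $O(\eta)$, and $\|\Phi_r(0)\|\le3$. It therefore has a unique fixed point $\xi(r)$, with $\|\xi(r)\|\le4$. Moreover, $\|\xi'-\xi(r)\|\le2\|\Phi_r(\xi')\|$ throughout this ball.

Let $|\delta|\le L/6$, so that $g_\delta\in\exp W$, and put $\xi'=\log(g_\delta e^{\xi(r')})$. Left invariance gives

$$
\int\log(e^{-\xi'}g)\,w_{r'}(g_\delta^{-1}g)\,dg=0.
$$

Both weights in (21) are supported in $\|\log g\|\le5$. The mass of $w_r$ is at least a dimensional constant times the volume of that set. Hence $\|\Phi_r(\xi')\|\le C|\delta|/L$, and so

$$
\big\|\log\big(e^{-\xi(r)}g_\delta e^{\xi(r')}\big)\big\|\le C|\delta|/L.
$$

Thus $\xi$ is Lipschitz, and the required bound holds almost everywhere. Mollify as in Lemma 1. ∎

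### D. The Solenoidal Frame

We now work in the frame of Lemma 2. Returning to the radial frame multiplies errors by at most $e^{10\varepsilon}\le2$.

Along a gait of length at most $L$, the logarithm $Y$ of the running displacement satisfies

$$
\dot Y=\frac{\operatorname{ad}_Y}{1-e^{-\operatorname{ad}_Y}}\,\mathbf A(\dot\phi).
$$

For small $\eta$, this keeps $\|Y\|\le2C_0$. In each nonlinear term, estimate the outermost bracket by the second inequality of (20) and the inner brackets by the third. Together with (5), this gives

$$
\Big|\log g_\phi-\oint_\phi\mathbf A\Big|+\Big|\iint_\phi F-\oint_\phi\mathbf A\Big|\le CK. \tag{22}
$$

A further change of frame $e^\zeta$ produces the motility map

$$
e^{-\operatorname{ad}_\zeta}\mathbf A+\frac{1-e^{-\operatorname{ad}_\zeta}}{\operatorname{ad}_\zeta}\,d\zeta=\mathbf A+d\zeta+Q(\zeta).
$$

Let $P$ be the Helmholtz projection onto gradients. We seek $\zeta\in W^{1,2n}$ of mean zero with

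$$
d\zeta=-P\big(\mathbf A+Q(\zeta)\big).
$$

Every $m$-dimensional norm is within a factor $\sqrt m$ of a Euclidean one. The bounds for $P$ and for $W^{1,2n}\subset L^\infty$, measured with $\|\cdot\|$, therefore depend only on $m$ and $R$. Choose $C_1$ so that $\|P\mathbf A\|_{2n}\le C_1/(2L)$. On the ball $\|d\zeta\|_{2n}\le C_1/L$, the map $Q$ has Lipschitz constant $O(\eta)$ by (20), and $Q(0)=0$. The contraction principle supplies a solution, and the new motility map is solenoidal.

For a gait starting at $r$, this change of frame alters the estimate by $\iint_\phi BF$, where

$$
B(y)=e^{\operatorname{ad}_{\zeta(r)}}e^{-\operatorname{ad}_{\zeta(y)}}-1.
$$

We have $B(r)=0$, and (20) gives $|(dB)X|\le CK\|d\zeta\|\|X\|$. Regard $B$ as an operator from $\|\cdot\|$ to $|\cdot|$. Then $\sup|B|+I(dB)\le CK/L$. Applying (6) to $d\mathbf A$ and (5) to the bracket part of $F$ gives $|\iint_\phi BF|\le CK$. With (22), this proves (b).

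For (c), use the Frobenius norm, in which (20) gives $\|\mathbf A^h\|_{2n}\le C\varepsilon$. Let $\gamma\in W^{1,2}(R;G)$ have matrix mean $\gamma_0$. Since $\mathbf A^h$ is solenoidal,

$$
\|\mathbf A^{h\gamma}\|_2^2-\|\mathbf A^h\|_2^2
=\|d\gamma\|_2^2+2\int\big\langle\mathbf A^h,\ d\gamma\,(\gamma-\gamma_0)^{\mathsf T}\big\rangle
\ge(1-C\varepsilon)\|d\gamma\|_2^2.
$$

The last step uses Hölder's inequality and $\|\gamma-\gamma_0\|_{2n/(n-1)}\le C\|d\gamma\|_2$. For small $\varepsilon$, the difference is positive unless $\gamma$ is constant. This completes the proof of Theorem 3. ∎

## VI. Application of Bounds

### A. The Order of the Error

Fix a smooth system. Let $R$ be the ball of diameter $\ell$ about $r_0$, and let $L=\pi\ell$. Write $\nabla_vF_{12}=\partial_vF_{12}+[\mathbf A(v),F_{12}]$.

**Corollary.** *As $\ell\to0$, the least error $E_*=\inf_hE(h)$ behaves as follows.*

- *For $n=2$, it is $O(\ell^5)$. It has exactly this order if $[F_{12},\nabla_vF_{12}]\ne0$ at $r_0$ for some $v$.*
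- *For $n\ge3$, it is $O(\ell^4)$. It has exactly this order if two components of $F(r_0)$ fail to commute.*

*Minimum perturbation coordinates computed on $R$ attain these orders on $SE(2)$ for $n\le4$, and on $SO(3)$ for every $n$.*

*Proof.* In the radial frame, $\mathbf A=O(\ell)$. Hence $X_\phi=\iint_\phi F+O(\ell^4)=O(\ell^2)$. Theorem 3 applies for small $\ell$, and $K=O(\ell^4)$. Circles of radius $\ell/20$ in two coordinate planes, joined to $r_0$ by segments, give the lower bound for $n\ge3$.

For $n=2$, each $X_\phi$ is a multiple of $F_{12}(r_0)$ up to $O(\ell^3)$, so $K=O(\ell^5)$. Take circles of radius $\ell/20$ centered at $r_0$ and $r_0+\ell v/4$, with $|v|=1$, again joined to $r_0$. The bracket of their logarithms is

$$
\Big(\frac{\pi\ell^2}{400}\Big)^2\,\frac\ell4\,[F_{12},\nabla_vF_{12}](r_0)+O(\ell^6).
$$

Theorems 2 and 3 now give all the claims. ∎

The upper bounds here are closely related to the expansions of [10]. The corollary adds that minimum perturbation coordinates achieve them and that, under the stated conditions, no frame improves them. In particular, the third order term of [9] can always be removed by adapting the frame to the gait region.

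### B. Systems

For the differential drive car, heading is a function of the wheel angles, so $\Theta=0$. Theorem 2 recovers the exactness of its minimum perturbation coordinates [3], [5]. More generally, Theorem 1 shows that a planar system has $E_*=0$ precisely when the gaits in $\Gamma$ produce no net rotation, or all fix a common point.

For the Purcell swimmer at its straight shape, the translational part of $F$ is nonzero. The rotational part vanishes there but has nonzero gradient [8, (2.30)–(2.32), (2.46)]. The bracket condition of the corollary therefore holds. Small circular strokes have displacement of order $\ell^2$, while the least worst-case error has order exactly $\ell^5$.

## VII. Conclusion

On a convex shape region with $L\ge6D$, the dependence of displacement on starting phase determines the best worst-case accuracy of the cBVI, up to a constant factor. This holds at every amplitude in the plane, and for small net displacements in any matrix group. For planar systems with bounded net rotation, minimum perturbation coordinates achieve that accuracy with up to four shape variables, and a larger exponent achieves it with any number.

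The constants have not been optimized. The lower bounds use gaits with more than one lobe, and restricted families of simple gaits may admit smaller errors. The counterexample in five or more variables has fine-scale structure, and we do not know whether a comparable loss occurs in a physical robot. It also remains open whether Theorem 3 extends to large spatial rotations.
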